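# A Short Proof of a Corrected Type-II Error Bound for the Kernel Normality Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the exponential bound on the Type-II error that Kellner and Celisse stated for their kernel normality test. As printed, the bound is false, already for a distribution with two atoms on the real line. We prove it after two changes: one coefficient of the exponent is replaced, and an exponential moment is assumed. Examples show that neither change can be omitted. The corrected bound keeps the original variance term, and it covers estimated parameters and any number of bootstrap replications. It does not require the critical value to be independent of the test statistic. The proof uses the triangle inequality and one Bernstein-type lemma, which is proved in full.

## 1 Introduction

The Maximum Mean Discrepancy (MMD) compares two distributions through their embeddings in a reproducing kernel Hilbert space [3]. Kellner and Celisse [6] turned it into a normality test for Hilbert-valued data. Their statistic $n\hat\Delta^2$ compares the sample with a fitted Gaussian. Their critical value $\hat q$ at level $\alpha$ is computed from $B$ weighted bootstrap replications, following Kojadinovic and Yan [8].

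Their main theorem, Theorem 5.1 of [6], concerns the Type-II error $\beta_n=\mathbb P(n\hat\Delta^2\le\hat q)$. Suppose that the kernel is bounded by $M$ on the data and that $\hat q$ is independent of $\hat\Delta$. The theorem asserts that

$$
\beta_n\le\exp\left(-\frac{n s_n^2}{2m_P^2+Cm_PM^{1/2}\Delta\, s_n}\right) f
\qquad\text{whenever } s_n:=\Delta-\frac{\mathbb E\hat q}{n\Delta}>0. \tag{1.1}
$$

Here $\Delta$ is the population discrepancy, $m_P^2$ is a variance, $C$ is an absolute constant, and $f=(1+o_n(1))(1+O((\alpha B)^{-1/2}))$. All our comments refer to the 2015 arXiv text, which we have not compared with the journal version.

The argument in [6] extends one given in [5] for known parameters. It expands $\hat\Delta^2$, invokes a limit theorem for degenerate U-statistics, and applies Bennett's inequality. It then Taylor-expands the resulting bound in $\hat q$ and uses a variance inequality for order statistics [1]. Two of these steps fail. The linearization error is neglected, although it can change an exponentially small probability by an exponential factor. Bennett's inequality is also quoted with an extra standard deviation in its range term.

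Related work treats other tests or other regimes. Bounding the MMD by the triangle inequality and a concentration inequality is classical [3]. Wolfer and Alquier [13], whose method is closest to ours, do so with the Hilbert-space Bernstein inequality of Pinelis and Sakhanenko [11]. Their composite test uses a minimum-distance statistic and no bootstrap. Resampled critical values are controlled non-asymptotically for two-sample problems in [2, 9]. Bootstrap tests with estimated parameters are studied asymptotically in [4, 7]. We know of no other proof of a bound like (1.1) for the test of [6].

**Inequality (1.1) is false as printed, so what we prove is a corrected statement.** It is (1.1) with another coefficient in place of $Cm_PM^{1/2}\Delta$, under an exponential moment condition. In two respects it is stronger than the original: the independence assumption disappears, and the factor $f$ tends to $0$.

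The simplification comes from never comparing $\hat q$ with its mean. If $\hat q$ is large, then more than $\alpha B$ replications are large at once. One lemma bounds the probability of this event, and it also controls the linear part of the statistic and the linearization error. We need no limit theorem, no variance bound for order statistics, and no result of [6].

Sections 2 and 3 recall the setting and the test. Section 4 states the corrected bound and the counterexamples. The proofs are in Appendix A.

## 2 Framework

Let $Y,Y_1,\dots,Y_n$ be i.i.d. with distribution $P$ on a separable Hilbert space $\mathcal H$, with mean and covariance $\theta_0=(m_0,\Sigma_0)$. Let $\bar k$ be a measurable kernel on $\mathcal H$ with separable reproducing kernel Hilbert space $H(\bar k)$. We write $\phi(y)=\bar k(y,\cdot)$ and $\mu=\mathbb E\phi(Y)$. The embedding of the possibly degenerate Gaussian distribution with parameter $\theta$ is $N[\theta]$.

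The null hypothesis says that $P$ is Gaussian with parameter in a set $\Theta_0$. Parameters are fitted through a map $\mathcal T$ into $\Theta_0$ that fixes each point of $\Theta_0$. It is the identity for the plain normality test, and it is constant when the parameters are known. We put $F=N\circ\mathcal T$.

Parameters carry the norm given by $\|(m,\Sigma)\|^2=\|m\|^2+\|\Sigma\|_{HS}^2$. One may add $(\operatorname{Tr}\Sigma)^2$ to the right side. This weakens the second assumption below and changes none of the proofs.

Two assumptions are in force throughout.

- There is a set $\mathcal H_0$ with $P(\mathcal H_0)=1$ such that $|\bar k|\le M$ on $\mathcal H_0\times\mathcal H_0$.
- The map $F$ is continuously Fréchet differentiable near $\theta_0$.

The first is the boundedness hypothesis of Theorem 5.1 of [6]. The second is used in [6] to justify the bootstrap. Away from $\theta_0$, we set the derivative $D_\theta F$ to $0$ wherever it does not exist.

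## 3 Kernel normality test

### 3.1 Test statistic

A bar over a random quantity denotes its average over $i=1,\dots,n$. Let $\hat\mu=\frac1n\sum_i\phi(Y_i)$, and let $\hat\theta=(\hat m,\hat\Sigma)$ be the empirical mean and covariance. The empirical and population discrepancies are

$$
\hat\Delta=\|\hat\mu-F(\hat\theta)\|,\qquad \Delta=\|\mu-F(\theta_0)\|.
$$

We express the fitted embedding as a function of an exact sample mean. Put

$$
\Psi(y)=\big(y-m_0,\ (y-m_0)^{\otimes2}-\Sigma_0\big),\qquad G(a,S)=F(m_0+a,\ \Sigma_0+S-a^{\otimes2}).
$$

Then $\mathbb E\Psi(Y)=0$, $F(\hat\theta)=G(\bar\Psi)$, $F(\theta_0)=G(0)$ and $D_{\theta_0}F=D_0G$.

### 3.2 Critical value

Let $Z$ be a real variable with mean $0$ and variance $1$, independent of the data. The weights $Z_i^b$, for $i\le n$ and $b\le B$, are i.i.d. copies of $Z$, also independent of the data. The $b$-th replication is $n\|W_b\|^2$, where

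$$
W_b=\frac1n\sum_{i=1}^n(Z_i^b-\bar Z^b)\Big\{\phi(Y_i)-D_{\hat\theta}F\big[Y_i,(Y_i-\hat m)^{\otimes2}\big]\Big\}.
$$

This is the form analysed in Appendix B.2 of [6]; the main text there prints $\hat m^b$ for $\hat m$ inside the square.

The critical value $\hat q$ is the $\lfloor(1-\alpha)B\rfloor$-th smallest replication, where $0<\alpha<1$ and $(1-\alpha)B\ge1$. Equivalently, it is the $r$-th largest, with

$$
r=B-\lfloor(1-\alpha)B\rfloor+1\ge\alpha B+1 .
$$

Let $A=D_{\bar\Psi}G$. By the chain rule, $A\Psi(y)$ and $D_{\hat\theta}F[y,(y-\hat m)^{\otimes2}]$ differ by a vector that does not depend on $y$. The centered weights sum to zero, so

$$
W_b=\overline{Z^b\phi}-A\,\overline{Z^b\Psi}-\bar Z^b\,(\hat\mu-A\bar\Psi). \tag{3.1}
$$

The independence assumed in (1.1) holds if the $W_b$ are computed from an independent copy of the sample. Theorem 4.1 and Proposition 4.2 cover both this variant and the test as defined above.

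## 4 Test performances

### 4.1 An upper bound for the Type-II error

Assume $\Delta>0$. The following quantities enter the bound.

- As in [6], $q_{\alpha,n}=\mathbb E\hat q$ and $m_P^2=\mathbb E\|\Xi\|^2$, where $\Xi=\phi(Y)-\mu-D_0G[\Psi(Y)]$.
- $s_n=\Delta-q_{\alpha,n}/(n\Delta)$ and $R=M^{1/2}+4\Delta$.
- $L\ge0$ is any constant such that $L\|x\|\le R$ implies

$$
\|D_xG\|\le L\quad\text{and}\quad\|G(x)-G(0)-D_0G[x]\|\le\frac{\Delta^2+L^2\|x\|^2}{R}. \tag{4.1}
$$

- $V=3\,(\phi(Y),L\Psi(Y),R)$, viewed in the Hilbert direct sum, and $K>0$ is any constant such that, for all integers $p\ge2$,

$$
\mathbb E\|\Xi\|^p\le\frac{p!}{2}\,m_P^2K^{p-2}\quad\text{and}\quad\mathbb E\|ZV\|^p\le\frac{p!}{2}\,K^p. \tag{4.2}
$$

A constant $L$ always exists. On a small ball $\|x\|\le\rho$, the derivative of $G$ is bounded by some $L_1$ and the remainder is at most $\Delta^2/R$. Then $L=\max(L_1,R/\rho)$ satisfies (4.1). For known parameters we take $L=0$.

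**Theorem 4.1 (Type-II error).** *Assume that*

$$
\mathbb E\exp\big(t|Z|(1+L\|Y\|^2)\big)<\infty\quad\text{for some }t>0. \tag{4.3}
$$

*Then (4.2) holds for some finite $K$. For every $n>q_{\alpha,n}\Delta^{-2}$,*

$$
\beta_n\le\exp\left(-\frac{ns_n^2}{2m_P^2+\kappa s_n}\right)f_n,
\qquad \kappa=60K^2\left(\frac1R+\frac1{\Delta\sqrt{\alpha B}}\right), \tag{4.4}
$$

*where $f_n\to0$ as $n\to\infty$, uniformly in $B$. More precisely, for every $n\ge1$ and every integer $1\le j\le\alpha B+1$,*

$$
\beta_n\le3\left(\frac{2e}{\alpha}\right)^{j}\exp\left(-\frac{n\Delta^2}{2\,(m_P+K/\sqrt j)^2+48K^2\Delta/R}\right). \tag{4.5}
$$

The proof is in Appendix A.1.

The constants are explicit in the usual cases. Gaussian and Rademacher weights satisfy $\mathbb E|Z|^p\le p!/2$, which gives the following values.

- **Known parameters.** One can take $K=5R$. If $\bar k\le M$ on all of $\mathcal H$, then $R\le9M^{1/2}$. Thus $\kappa$ is at most an absolute multiple of $M^{1/2}$ once $\alpha B\ge R^2/\Delta^2$.
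- **Estimated parameters and bounded data.** One can take $K=5(R+L\operatorname{ess\,sup}\|\Psi(Y)\|)$. Suppose that $DG$ is bounded by $L_1$ and is $L_2$-Lipschitz for $\|x\|\le\rho$. Then $L=\max(L_1,R/\rho,\sqrt{RL_2})$ is admissible. These constants stay bounded as $\Delta\to0$, so $2m_P^2$ is the leading term of the denominator for small $\Delta$ and large $B$.

Theorem 4.1 gives (1.1) exactly as printed whenever $\kappa\le Cm_PM^{1/2}\Delta$. Multiplying $\bar k$ by $t^2$ leaves the test unchanged, but multiplies the two sides of this condition by $t$ and $t^3$. Hence, under (4.3) and for a given $P$ with $m_P>0$, the printed bound holds for all sufficiently large multiples of the kernel.

The consistency of the test for fixed $B$, which [6] deduces from (1.1), does not require (4.3). It follows from (A.1), (A.2) and the law of large numbers.

### 4.2 Lower bounds for the Type-II error

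The first result shows that the printed coefficient is wrong, even for bounded data and bounded weights.

**Proposition 4.2 (Failure of the printed bound).** *Let $\mathcal H=\mathbb R$ and $\bar k(x,y)=e^{-(x-y)^2/2}$. Fix $C>0$, the level $\alpha$ and the law of $Z$. Let $\mathcal T$ be the identity or the constant map $(0,0)$. There are a distribution $P$ with two atoms and constants $\gamma,n_0>0$ such that, for all $n\ge n_0$ and all $B$, we have $s_n>0$ and (1.1) forces $f\ge e^{\gamma n}$.*

*When $\mathcal T$ is the identity, this remains true if $Cm_PM^{1/2}\Delta$ is replaced by $CM^{1/2}$.*

By the last assertion, restoring the usual form of Bennett's inequality would not repair (1.1). The estimation of the parameters has to enter the coefficient, as it does in $\kappa$ through $L$.

The second result shows that (4.3) cannot be dropped, whatever the coefficient.

**Proposition 4.3 (Need for a tail condition).** *Let $\bar k(x,y)=e^{-\|x-y\|^2/2}$, let $Z$ be symmetric, and fix $B$. Compute $\hat q$ from the sample itself.*

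1. *If $m_P>0$ and $\beta_n$ decays exponentially, then $\mathbb Ee^{t|Z|}<\infty$ for some $t>0$.*
2. *Let $\mathcal H=\mathbb R$, let $\mathcal T$ be the identity, and let $Z$ be Gaussian. If $P$ is a mixture of two nondegenerate Gaussians, then $\beta_n\ge\exp(-cn^{2/3})$ for some $c>0$ and all large $n$.*
3. *For $\mathcal H=\mathbb R^2$, there are a smooth $\mathcal T$ and a distribution $P$ with two atoms such that $\hat\Delta=\Delta=1$ almost surely, $m_P>0$, and $q_{\alpha,n}$ is bounded.*

For known parameters, part 1 shows that (4.3) is necessary as well as sufficient in this setting. In part 2, Rademacher weights would satisfy (4.3), so the choice of weights affects the rate of decay. In part 3 the statistic is constant, so the independence hypothesis of (1.1) holds without a second sample. With standardized Student weights, part 1 shows that (1.1) still fails.

## 5 Conclusion

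The Type-II error of the kernel normality test obeys a Bernstein-type bound with the variance term proposed by Kellner and Celisse. The bound needs a different second term in the denominator and an exponential moment. It needs no independence between the statistic and its critical value. We have not optimized the numerical constants, and we do not claim that the dependence of $\kappa$ on $L$ and $B$ is best possible.

## A Proofs

### A.1 Proof of Theorem 4.1

We first check that $K$ exists. We have $\|\Xi\|\le2R+L\|\Psi(Y)\|\le\|V\|$. Since $\mathbb E|Z|^p\ge1$, we also have $\mathbb E\|V\|^p\le\mathbb E\|ZV\|^p$ for $p\ge2$. By (4.3), these moments are at most $p!\,K_0^p$ for a finite $K_0$. Hence (4.2) holds for large $K$; its first inequality is automatic if $p=2$ or $m_P=0$. Taking $p=2$ shows that every admissible $K$ satisfies

$$
K\ge3R\qquad\text{and}\qquad K\ge m_P .
$$

**1. Reduce to sample means.**

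Suppose that $L\|\bar\Psi\|\le R$. We have

$$
\hat\mu-G(\bar\Psi)=\big(\mu-G(0)\big)+\bar\Xi-\big(G(\bar\Psi)-G(0)-D_0G[\bar\Psi]\big),
$$

so (4.1) and the triangle inequality give

$$
\hat\Delta\ge\Delta-\|\bar\Xi\|-\frac{\Delta^2+L^2\|\bar\Psi\|^2}{R}. \tag{A.1}
$$

Moreover $\|A\|\le L$ and $\|\hat\mu-A\bar\Psi\|\le2R$. By (3.1) and the Cauchy–Schwarz inequality,

$$
\|W_b\|\le\|\overline{Z^b\phi}\|+L\|\overline{Z^b\Psi}\|+2R|\bar Z^b|\le\|\overline{Z^bV}\|. \tag{A.2}
$$

**2. Apply one concentration inequality three times.**

Fix $0<\tau\le R/K$ and put $u=K\tau/\sqrt j+K\tau^2$. Consider the events

- (a) $\|\bar\Xi\|<m_P\tau+K\tau^2$;
- (b) $L\|\bar\Psi\|<K\tau$;
- (c) fewer than $r$ indices $b$ satisfy $\|\overline{Z^bV}\|\ge u$.

By Lemma A.1 applied to $\Xi$, event (a) fails with probability at most $2e^{-n\tau^2/2}$. The same bound holds for (b): apply the lemma to $3L\Psi(Y)$, whose norm is at most $\|V\|$, and use $K\tau+K\tau^2\le3K\tau$. If $\hat q$ comes from a second sample, we require (b) for both samples.

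For (c) we use a standard count of subsets, as in [12]. If (c) fails, then at least $\binom rj$ sets of $j$ indices satisfy $\min_b\|\overline{Z^bV}\|\ge u$. By Markov's inequality and Lemma A.1, this has probability at most

$$
\frac{\binom Bj}{\binom rj}\,2^je^{-n\tau^2/2}\le\frac{(eB/j)^j}{(r/j)^j}\,2^je^{-n\tau^2/2}\le\left(\frac{2e}\alpha\right)^je^{-n\tau^2/2}.
$$

Thus all the events hold outside a set of probability at most $3(2e/\alpha)^je^{-n\tau^2/2}$.

When they hold, Step 1 applies because $K\tau\le R$. Then (A.2) and (c) give $\hat q<nu^2$. Put $v=m_P+K/\sqrt j$. Using (A.1) and $2K\le K^2/R$, we obtain

$$
\hat\Delta-\sqrt{\hat q/n}>\Delta-v\tau-\frac{\Delta^2}R-\frac{2K^2\tau^2}{R}. \tag{A.3}
$$

**3. Choose $\tau$.**

Take $c=24K^2/R$ and $\tau^2=\Delta^2/(v^2+c\Delta)$. Then $c\tau^2\le\Delta\le R/4$, so $\tau\le R/K$ as required. Since $v\le2K$,

$$
v\tau=\sqrt{\Delta^2-c\Delta\tau^2}\le\Delta-\frac{c\tau^2}2,
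\qquad
\frac{\Delta^2}R=\frac{v^2+c\Delta}{R}\,\tau^2\le\left(\frac{4K^2}R+\frac c4\right)\tau^2 .
$$

The right side of (A.3) is therefore at least $(c/4-6K^2/R)\tau^2=0$, and the test rejects. This proves (4.5).

For (4.4), take $j=\lceil\min(\alpha B,R^2/\Delta^2)\rceil$, so that $j^{-1/2}\le(\alpha B)^{-1/2}+\Delta/R$. Since $2v^2\le2m_P^2+6K^2/\sqrt j$, the denominator in (4.5) is at most $2m_P^2+0.9\,\kappa\Delta$. The map $s\mapsto s^2/(2m_P^2+\kappa s)$ is increasing, and $0<s_n\le\Delta$. Hence (4.4) holds with

$$
f_n=3\left(\frac{2e}{\alpha}\right)^je^{-\gamma n},\qquad
\gamma=\frac{\Delta^2}{2m_P^2+0.9\,\kappa\Delta}-\frac{\Delta^2}{2m_P^2+\kappa\Delta}>0 .
$$

As $B$ varies, $j$ stays bounded and $\kappa$ stays in a compact subset of $(0,\infty)$. So $f_n\to0$ uniformly in $B$. ∎

### A.2 Proof of Proposition 4.2

Let $P=(1-\varepsilon)\delta_0+\varepsilon\delta_a$, and write $Y_i=I_ia$ with $I_i\in\{0,1\}$. For $t\in[0,1]$, put

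$$
\mu(t)=(1-t)\phi(0)+t\phi(a),\qquad \theta(t)=\big(ta,\ t(1-t)a^{\otimes2}\big),\qquad g(t)=\mu(t)-F(\theta(t)).
$$

In our examples $g$ is continuously differentiable on $[0,1]$. The identity $(I-t)^2-t(1-t)=(1-2t)(I-t)$, valid for $I\in\{0,1\}$, gives

$$
\begin{gathered}
\hat\Delta=\|g(\bar I)\|,\qquad \Delta=\|g(\varepsilon)\|,\qquad m_P^2=\varepsilon(1-\varepsilon)\|g'(\varepsilon)\|^2,\\
W_b=\frac1n\sum_{i=1}^nZ_i^b(I_i-\bar I)\,g'(\bar I).
\end{gathered}\tag{A.4}
$$

Since $\hat q\le(\alpha B)^{-1}\sum_bn\|W_b\|^2$, it follows that

$$
q_{\alpha,n}\le\frac1{4\alpha}\sup_t\|g'(t)\|^2. \tag{A.5}
$$

Thus $s_n\to\Delta$ uniformly in $B$.

For both choices of $\mathcal T$ we have $g(0)=0$. The test therefore accepts when all observations equal $0$, and $\beta_n\ge(1-\varepsilon)^n$. As $M=1$, it suffices to find $\varepsilon$ and $a$ such that

$$
\frac{\Delta^2}{2m_P^2+Cm_P\Delta^2}>\log\frac1{1-\varepsilon}. \tag{A.6}
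$$

**Constant map.** Take $a=1$ and put $d=\|\phi(1)-\phi(0)\|$. Then $\Delta=\varepsilon d$ and $m_P=d\sqrt{\varepsilon(1-\varepsilon)}$. As $\varepsilon\to1$, the left side of (A.6) is equivalent to $1/(Cd\sqrt{1-\varepsilon})$. So (A.6) holds for $\varepsilon$ close to $1$.

**Identity map.** Fix $0<\varepsilon<1/2$ with $-\log(1-\varepsilon)<1/(2+2C)$. Sending $\phi(y)$ to the function $w\mapsto e^{iwy}$ embeds $H(\bar k)$ isometrically in $L^2$ of the standard Gaussian measure. It sends $N[m,\Sigma]$ to $e^{iwm-\Sigma w^2/2}$. With $z=aw$ and $E=e^{i\varepsilon z-\varepsilon(1-\varepsilon)z^2/2}$, we get

$$
g(\varepsilon)=1-\varepsilon+\varepsilon e^{iz}-E,\qquad
g'(\varepsilon)=e^{iz}-1-\Big(iz-\tfrac12(1-2\varepsilon)z^2\Big)E .
$$

The terms containing $E$ are bounded functions of $z$ that vanish at infinity. By dominated convergence, they tend to $0$ in $L^2$ as $a\to\infty$. Also $\langle1,e^{iaw}\rangle=e^{-a^2/2}\to0$. Hence

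$$
\Delta^2\to(1-\varepsilon)^2+\varepsilon^2\in(1/2,1),\qquad m_P^2\to2\varepsilon(1-\varepsilon)<1/2 .
$$

For large $a$, the left side of (A.6) is thus at least $1/(2+2C)$. The same lower bound holds with $C\Delta$ in place of $Cm_P\Delta^2$, which proves the last assertion. ∎

### A.3 Proof of Proposition 4.3

By (3.1), $W_b=\frac1n\sum_iZ_i^b\hat\Xi_i$ with $\hat\Xi_i=\phi(Y_i)-\hat\mu-A(\Psi(Y_i)-\bar\Psi)$. For any vectors $x$ and $y$, one of $\|x+y\|$ and $\|x-y\|$ is at least $\|x\|$. By the symmetry of the weights, given the data and $Z_1^b$, we therefore have $\|W_b\|\ge|Z_1^b|\,\|\hat\Xi_1\|/n$ with probability at least $1/2$.

Since $\hat\Delta\le2$, the test accepts if $\|W_b\|\ge2$ for every $b$. The $W_b$ are i.i.d. given the data, so Jensen's inequality yields

$$
\beta_n\ge\Big(\tfrac12\,\mathbb P\big(|Z|\,\|\hat\Xi_1\|\ge2n\big)\Big)^B. \tag{A.7}
$$

**Part 1.** By the law of large numbers, $\hat\Xi_1$ converges almost surely to a copy of $\Xi$. As $m_P>0$, there is $\delta>0$ with $\mathbb P(\|\hat\Xi_1\|\ge\delta)\ge\delta$ for large $n$. Then (A.7) gives $\mathbb P(|Z|\ge2n/\delta)\le(2/\delta)\beta_n^{1/B}$. So $Z$ has an exponential tail.

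**Part 2.** Condition on $Y_1\in[n^{1/3},2n^{1/3}]$, an event of probability at least $e^{-c_1n^{2/3}}$. On this event $\|\Psi(Y_1)\|=o(n)$, so $\bar\Psi\to0$ in conditional probability. Consequently $\hat\Xi_1/Y_1^2$ tends to $-\partial_\Sigma N[\theta_0]$, which is nonzero by the $L^2$ representation in Appendix A.2.

Hence, for some $\delta>0$ and all large $n$, we have $\|\hat\Xi_1\|\ge\delta n^{2/3}$ with conditional probability at least $1/2$. Finally $\mathbb P(|Z|\ge2n^{1/3}/\delta)\ge e^{-c_2n^{2/3}}$, and (A.7) gives the claim.

**Part 3.** Use the notation of Appendix A.2 with $a=(1,0)$. For $t\in[0,1]$,

$$
2\langle\mu(t),\phi(t,0)\rangle\ge2e^{-1/2}>1\ge\|\mu(t)\|^2>0 .
$$

So there is a smooth function $h$ on $\mathbb R$ that is positive on $[0,1]$ and satisfies there

$$
2e^{-h(t)^2/2}\langle\mu(t),\phi(t,0)\rangle=\|\mu(t)\|^2 .
$$

Let $\mathcal T(m,\Sigma)=((m_1,h(m_1)),0)$, where $m_1$ is the first coordinate of $m$. Let $\Theta_0$ be the range of $\mathcal T$. Then $g(t)=\mu(t)-\phi(t,h(t))$, and the choice of $h$ gives $\|g(t)\|=1$ on $[0,1]$.

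The vectors $\phi(y)$ at distinct points are linearly independent, so $g(0)\ne g(1)$. We may thus choose $\varepsilon\in(0,1)$ with $g'(\varepsilon)\ne0$. The claims follow from (A.4) and (A.5). ∎

### A.4 Auxiliary result

For $j=1$, the following lemma is the inequality of Pinelis and Sakhanenko [11], up to constants. The hyperbolic cosine argument is taken from the proof of Theorem 3.2 in Pinelis [10]. We add one use of Jensen's inequality to treat $j$ sums that share the same data.

**Lemma A.1.** *Let $X_1,\dots,X_n$ be i.i.d. copies of a random vector $X$ in a separable Hilbert space. Let $\zeta_i^b$, for $i\le n$ and $b\le j$, be i.i.d. copies of a real variable $\zeta$, with these real variables independent of the vectors. Assume either that $\mathbb E\zeta=0$, or that $j=1$, $\zeta=1$ and $\mathbb EX=0$. Let $\sigma\ge0$ and $K>0$ satisfy $\mathbb E\|\zeta X\|^p\le\frac{p!}2\sigma^2K^{p-2}$ for all integers $p\ge2$. Then, for every $\tau>0$,*

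$$
\mathbb P\left(\min_{b\le j}\|\overline{\zeta^bX}\|\ge\frac{\sigma\tau}{\sqrt j}+K\tau^2\right)\le2^je^{-n\tau^2/2}.
$$

*Proof.* We may assume $\sigma>0$. Put $H(x)=\cosh\|x\|$ and $\chi(t)=e^t-t$. The Hessian of $H$ has eigenvalue $\cosh\|x\|$ along $x$ and $\sinh\|x\|/\|x\|$ on $x^\perp$. Both are at most $H(x)$. Since $H(x+sy)\le e^{s\|y\|}H(x)$ for $s\ge0$, Taylor's formula gives

$$
H(x+y)-\langle\nabla H(x),y\rangle\le H(x)\left(1+\|y\|^2\int_0^1(1-s)e^{s\|y\|}\,ds\right)=H(x)\,\chi(\|y\|).
$$

By induction, independent centered vectors $\xi_i$ satisfy $\mathbb EH(\sum_i\xi_i)\le\prod_i\mathbb E\chi(\|\xi_i\|)$.

Let $0<\lambda<1/(2K)$. We claim that

$$
\mathbb E\prod_{b=1}^jH\left(\frac\lambda j\sum_{i=1}^n\zeta_i^bX_i\right)\le\Big(\mathbb E\big[\chi(\lambda\|\zeta X\|/j)^j\big]\Big)^n. \tag{A.8}
$$

For $j=1$ and $\zeta=1$, this is the inequality just proved. If $\mathbb E\zeta=0$, condition on the $X_i$. The $j$ factors become independent, so the conditional mean of their product is at most $\prod_i\big(\mathbb E_\zeta\chi(\lambda\|\zeta X_i\|/j)\big)^j$. Jensen's inequality moves the power $j$ inside $\mathbb E_\zeta$, and integrating over the $X_i$ gives (A.8).

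For $t\ge0$, the derivative of $\chi(t/j)^j$ is $\chi(t/j)^{j-1}(e^{t/j}-1)\le te^t/j$. Hence $\chi(t/j)^j\le1+\frac1j\sum_{p\ge2}(p-1)t^p/p!$. With $w=\sigma/\sqrt j$, the moment assumption yields

$$
\mathbb E\big[\chi(\lambda\|\zeta X\|/j)^j\big]\le1+\frac{\lambda^2w^2}{2(1-\lambda K)^2}\le\exp\left(\frac{\lambda^2w^2}{2(1-2\lambda K)}\right).
$$

On the event in the statement, the product in (A.8) is at least $2^{-j}e^{n\lambda(w\tau+K\tau^2)}$. By Markov's inequality, the probability of that event is at most

$$
2^j\exp\left(-n\lambda(w\tau+K\tau^2)+\frac{n\lambda^2w^2}{2(1-2\lambda K)}\right).
$$

For $\lambda=\tau/(w+2K\tau)$, the exponent equals $-n\tau^2/2$. ∎
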